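# Safe and unsafe schedules for switching between the Dai–Yuan and truncated Hestenes–Stiefel conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The DY and HS+ conjugate gradient methods are both globally convergent, and many hybrid methods are built from them. We ask whether convergence survives when the HS+ parameter is used at prescribed iterations $k_1<k_2<\cdots$ and the DY parameter at all others. We assume a bounded level set, a Lipschitz continuous gradient, sufficient descent, and Wolfe steps with Armijo constant at most $1/2$. For schedules with nondecreasing gaps, we obtain a necessary and sufficient condition. It shows that frequent switches and very rare switches are safe, while intermediate ones are not. Convergence is guaranteed for $k_j=j^2$ and $k_j=j!$. It fails for $k_j=j^3$ and $k_j=2^j$, even in two variables with every step ending at a strict local minimizer along the search ray. We also give convergence conditions for arbitrary adaptive convex combinations of the two parameters. In particular, convergence holds if the weights are monotone or if every line search finds a global minimizer along its ray.

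**Keywords** Unconstrained optimization · Hybrid conjugate gradient method · Switching · Global convergence · Counterexample

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$, and suppose that we wish to solve

$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$

A conjugate gradient method chooses stepsizes $\alpha_k>0$ and update parameters $\beta_k$, and sets

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0,\tag{1.3}$$

where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Dai–Yuan (DY) and truncated Hestenes–Stiefel (HS+) parameters are

$$\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{\rm HS+}=\max\Big\{\frac{g_{k+1}^Ty_k}{d_k^Ty_k},0\Big\}.$$

When the line searches are exact, meaning that $g_{k+1}^Td_k=0$, these are the Fletcher–Reeves and truncated Polak–Ribière parameters.

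The two methods converge for different reasons. For methods of DY or Fletcher–Reeves type, the squared length of a normalized direction grows at most linearly while the gradients stay away from zero [1, 6, 17]. For HS+, the argument of Gilbert and Nocedal [9] shows that most steps would then be short, and that a short step makes $\beta_k$ small. The truncation is essential, as Powell's examples show [15]. See also [5] and the recent example of Diao [8].

Convergence proofs for hybrids generally preserve one of these mechanisms. The discrete hybrids in [7, 9, 16] keep $|\beta_k|$ below the DY or Fletcher–Reeves value. Hu and Storey [12] and Dai [4] give more general conditions, in terms of products of the update parameters generated by the run. Andrei [2] introduced convex combinations of DY and HS, and Babaie-Kafaki and coauthors (see [3]) studied

$$\beta_k=\lambda_k\beta_k^{\rm DY}+(1-\lambda_k)\beta_k^{\rm HS+},\qquad\lambda_k\in[0,1].\tag{1.4}$$

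Livieris, Tampakas and Pintelas [13] combine (1.4) with the direction

$$d_{k+1}=-\Big(1+\beta_k\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\Big)g_{k+1}+\beta_kd_k,\tag{1.5}$$

which equals (1.3) under exact line searches. They select $\lambda_k$ by comparison with the memoryless BFGS matrix. Their proof shows that $\lambda_k=O(\|s_k\|)$ if the gradients stay away from zero, so that the HS+ mechanism applies.

Both endpoints of (1.4) converge, so it is natural to ask whether any restriction on $\lambda_k$ is needed. The simplest case is a sequence of zeros and ones fixed in advance: *at which iterations may a DY step be replaced by an HS+ step?* To our knowledge this question has not been studied.

We answer it for switching times $k_j$ with nondecreasing gaps $m_j=k_{j+1}-k_j$. Under the assumptions of Section 2, and with Armijo constant at most $1/2$, the method (1.2)–(1.4) is globally convergent if and only if

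$$\sum_{j\ge1}\frac{m_j}{U_j(b)^2}=\infty\quad\text{for every }b>1,\qquad\text{where }\ U_j(b)=\min_{1\le i\le j}b^{\,j-i}m_i.\tag{1.6}$$

For arbitrary weights, including adaptive ones, we study the accumulated HS+ weight

$$\Lambda_k=\sum_{i<k}(1-\lambda_i).$$

We show that failure requires both $\sum_k(\Lambda_k/k)^2<\infty$ and $\liminf_k\Lambda_k/\log k>0$. Roughly, $\Lambda_k$ must lie between $\log k$ and $\sqrt k$. Both ends of this range are sharp.

Section 2 describes the algorithm and the assumptions. Section 3 proves the convergence results and Section 4 constructs the counterexamples. Section 5 combines them into the classification (1.6), and Section 6 lists the remaining questions.

## 2 The hybrid method and switching schedules

We use the same hypotheses on $f$ as [13].

**Assumption 1** The set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 2** The gradient is Lipschitz continuous, with constant $L$, on a neighborhood $\mathcal N$ of $\mathcal L$.

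**Algorithm 1**

- **Step 1:** Choose $x_0$ and $0<\sigma_1<\sigma_2<1$. Put $d_0=-g_0$ and $k=0$.
- **Step 2:** Take for $\alpha_k$ either a global minimizer of $f(x_k+\alpha d_k)$ over $\alpha\ge0$, or a stepsize satisfying the Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f(x_k)+\sigma_1\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma_2g_k^Td_k.\tag{2.1}$$
- **Step 3:** Compute $x_{k+1}$ by (1.2), and stop if $g_{k+1}=0$.
- **Step 4:** Choose $\lambda_k\in[0,1]$ and compute $d_{k+1}$ by (1.3) and (1.4). Increase $k$ by one and return to Step 2.

An infinite run with nonzero gradients is *admissible* if Assumptions 1 and 2 hold and, for some $c_0>0$,

$$g_k^Td_k\le-c_0\|g_k\|^2\qquad\text{for all }k.\tag{2.2}$$

This is the sufficient descent hypothesis used for HS+ in [9]. It holds with $c_0=1$ if the line searches are exact, and also if (1.5) replaces (1.3). An admissible run *stalls* if $\mu:=\inf_k\|g_k\|>0$. Otherwise $\liminf_k\|g_k\|=0$.

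A *schedule* is a sequence of integers $0\le k_1<k_2<\cdots$. It prescribes $\lambda_k=0$ for $k\in\{k_j\}$ and $\lambda_k=1$ otherwise. A schedule is *safe* if no admissible run that follows it stalls, for any dimension and any objective function.

When the gaps $m_j$ are nondecreasing, the identity $U_{j+1}(b)=\min\{m_{j+1},bU_j(b)\}$ gives

$$U_j(b)\le m_j,\qquad U_j(b)\le U_{j+1}(b)\le bU_j(b).\tag{2.3}$$

## 3 Convergence analysis

In this section $C$ denotes positive constants that may depend on the run but not on the indices. Define

$$h_k=-g_k^Td_k,\qquad p_k=\frac{d_k}{h_k},\qquad D_k=\|p_k\|,\qquad w_k=\frac{p_k}{D_k},\qquad \xi_k=\frac{\beta_kh_k}{h_{k+1}}.$$

The first lemma is Zoutendijk's condition [17].

**Lemma 3.1** *Every admissible run satisfies $\sum_kD_k^{-2}<\infty$. In particular, $D_k\to\infty$ and $\sum_{i<k}D_i^{-1}\le C\sqrt k$.*

*Proof* A Wolfe step exists and satisfies $(1-\sigma_2)h_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. It therefore lowers $f$ by at least $\sigma_1(1-\sigma_2)/(LD_k^2)$. A global minimizer along the ray lowers $f$ at least as much. Since $f$ is bounded below on $\mathcal L$, the series converges. The last claim follows from the Cauchy–Schwarz inequality. □

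Next we estimate the multiplier $\xi_k$. Put

$$r_k=-\frac{g_{k+1}^Td_k}{h_k}\le\sigma_2,\qquad\zeta_k=\frac{\max\{g_{k+1}^Ty_k,0\}}{\|g_{k+1}\|^2},\qquad\tau_k=\lambda_k+(1-\lambda_k)\zeta_k.$$

Then $d_k^Ty_k=(1-r_k)h_k$ and $\beta_k=\tau_k\beta_k^{\rm DY}\ge0$. On a stalled run $\zeta_k\le L\|s_k\|/\mu$, so $\zeta_k$ and $\tau_k$ are bounded.

**Lemma 3.2** *On a stalled run,*

$$p_{k+1}=\xi_kp_k+u_k,\qquad u_k\parallel g_{k+1},\qquad\|u_k\|\le C,\tag{3.1}$$

*and there is $\gamma>0$ such that*

$$\xi_k-1\le(1-\lambda_k)(C\|s_k\|-\gamma).\tag{3.2}$$

*Moreover, $\xi_k=1$ if $\lambda_k=1$, and $\xi_k\le C\|s_k\|$ if $\lambda_k=0$.*

*Proof* Relation (3.1) holds with $u_k=-g_{k+1}/h_{k+1}$, whose norm is at most $1/(c_0\mu)$. Let $\gamma_k=\|g_{k+1}\|^2/h_{k+1}\le1/c_0$. The inner product of (1.3) with $g_{k+1}$, and the definition of $\xi_k$, give

$$1=\gamma_k+\xi_kr_k,\qquad(1-r_k)\xi_k=\tau_k\gamma_k.$$

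Hence $1/\gamma_k=1+\tau_kr_k/(1-r_k)$ is bounded above, and $\gamma=\inf_k\gamma_k$ is positive. The same two identities give

$$\xi_k-1=\gamma_k(1-\lambda_k)(\zeta_k-1).$$

This proves (3.2) and the claim for $\lambda_k=1$. If $\lambda_k=0$, then $\xi_k=\zeta_k\gamma_k/(1-r_k)\le C\|s_k\|$. □

Estimate (3.5) below is a quantitative form of the slow-turning argument of Gilbert and Nocedal [9] and Hager and Zhang [10].

**Lemma 3.3** *On a stalled run there are $K>0$ and $k_*$ such that*

$$D_{k+1}^2\le\xi_k^2D_k^2+K\qquad(k\ge0),\tag{3.3}$$

$$D_k\le CD_j\prod_{i=j}^{k-1}\xi_i\qquad(k\ge j\ge k_*),\tag{3.4}$$

$$\sum_{i=j}^{k-1}\|s_i\|\le C\Big(1+\sum_{i=j}^{k-1}D_i^{-1}\Big)\qquad(k>j\ge0).\tag{3.5}$$

*Proof* Since $g_{k+1}^Tp_{k+1}=-1$, relation (3.1) gives $|u_k^Tp_{k+1}|\le C/\mu$. Expanding $\xi_k^2D_k^2=\|p_{k+1}-u_k\|^2$ proves (3.3).

Choose $k_*$ so that $D_i^2\ge2K$ for $i\ge k_*$. We have $D_{i+1}^2(1-KD_{i+1}^{-2})\le\xi_i^2D_i^2$. The product $\prod_{i>k_*}(1-KD_i^{-2})$ is positive by Lemma 3.1, and (3.4) follows.

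For (3.5), set $\delta_i=\xi_iD_i/D_{i+1}\ge0$. Then $\|w_{i+1}-\delta_iw_i\|\le C/D_{i+1}$, so $|1-\delta_i|\le C/D_{i+1}$ and $\|w_{i+1}-w_i\|\le2C/D_{i+1}$.

Split $j,\dots,k-1$ into consecutive blocks, starting a new block whenever $w_i$ differs by more than $1/2$ from the first direction of the current block. The number of blocks is at most $1+2\sum_{i=j}^{k-2}\|w_{i+1}-w_i\|$. Within a block, every $w_i$ has inner product at least $1/2$ with the first direction. The steps of one block therefore have total length at most $2\operatorname{diam}\mathcal L$. This proves (3.5). □

The following theorem allows the weights to depend on the run in any way.

**Theorem 3.1** *An admissible run of Algorithm 1 satisfies $\liminf_k\|g_k\|=0$ under any one of the following conditions:*

*(a) $\sum_{k\ge1}(\Lambda_k/k)^2=\infty$;*

*(b) $\liminf_k\Lambda_k/\log k=0$;*

*(c) the sequence $\{\lambda_k\}$ is monotone;*

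*(d) every $\alpha_k$ is a global minimizer along the search ray.*

*Proof* Suppose that the run stalls. From (3.2), (3.4) and $\log\xi\le\xi-1$, we obtain

$$\log D_k\le C+\sum_{i<k}(1-\lambda_i)(C\|s_i\|-\gamma).\tag{3.6}$$

(a) The left side of (3.6) is bounded below. By (3.5),

$$\Lambda_k\le C\Big(1+\sum_{i<k}D_i^{-1}\Big).$$

Hardy's inequality [11, Theorem 326] states that $\sum_{k\ge1}(k^{-1}\sum_{i<k}a_i)^2\le4\sum_{i\ge0}a_i^2$ for $a_i\ge0$. With Lemma 3.1 it gives $\sum(\Lambda_k/k)^2<\infty$, contrary to (a).

(b) The steps are bounded, so (3.6) gives $D_i^2\le Ce^{C\Lambda_k}$ for all $i\le k$. By Lemma 3.1, the sequence $ke^{-C\Lambda_k}$ is bounded. This contradicts (b).

(c) A nonincreasing, nonconstant sequence $\{\lambda_k\}$ satisfies (a). Let $\{\lambda_k\}$ be nondecreasing. The partial sums

$$\sum_{i<k}(C\|s_i\|-\gamma)\le C(1+\sqrt k)-\gamma k$$

are bounded above. The weights $1-\lambda_i$ are nonnegative and nonincreasing, so summation by parts bounds the right side of (3.6) from above. This contradicts $D_k\to\infty$.

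(d) Here $r_k=0$, $h_k=\|g_k\|^2$ and $\xi_k=\tau_k\le\max\{1,\zeta_k\}$. The point

$$z_k=x_{k+1}+\alpha_kg_k=x_k+\alpha_k\beta_{k-1}d_{k-1}$$

lies on the previous search ray. Hence $f(z_k)\ge f(x_k)\ge f(x_{k+1})$. Since $\alpha_k\|g_k\|^2=\|s_k\|/D_k\to0$, the segment from $x_{k+1}$ to $z_k$ lies in $\mathcal N$ for large $k$. Thus

$$0\le f(z_k)-f(x_{k+1})\le\alpha_kg_{k+1}^Tg_k+\tfrac L2\alpha_k^2\|g_k\|^2.$$

It follows that $-g_{k+1}^Tg_k\le L\|s_k\|/(2D_k)$, and so $\xi_k\le1+C\|s_k\|/D_k$. By (3.3),

$$D_{k+1}\le D_k+C\|s_k\|+\frac K{2D_k}.$$

Summing and using (3.5) gives $D_k=O(\sqrt k)$, which contradicts $\sum D_k^{-2}<\infty$. □

**Remark 3.1** Part (a) has a counterpart for direction (1.5) with inexact steps. The search direction matrix of [13] and its determinant are

$$Q_{k+1}=I-\frac{d_k\big(\lambda_kg_{k+1}+(1-\lambda_k)y_k\big)^T}{d_k^Ty_k},\qquad\det Q_{k+1}=\frac{\lambda_k}{1-r_k}.$$

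On a stalled run with (1.5), we have $\xi_k=\tau_k/(1-r_k)\le\det Q_{k+1}+C\|s_k\|$. Relation (3.1) holds with $u_k=-(1-\xi_kr_k)g_{k+1}/\|g_{k+1}\|^2$, which is bounded because $|r_k|/(1-r_k)$ is bounded. Lemmas 3.1 and 3.3 therefore remain valid, and so does part (a) with $\Lambda_k$ replaced by

$$\tilde\Lambda_k=\max\Big\{0,\sum_{i<k}(1-\det Q_{i+1})\Big\}.$$

This covers every rule with $\limsup_k k^{-1}\sum_{i<k}\lambda_i<1-\sigma_2$. It also recovers Theorem 4.1 of [13], since the bound $\lambda_k=O(\|s_k\|)$ proved there for stalled runs gives $\tilde\Lambda_k\ge k-O(\sqrt k)$.

For schedules, a finer argument gives the condition that will prove to be necessary.

**Theorem 3.2** *A schedule with nondecreasing gaps that satisfies (1.6) is safe.*

*Proof* Suppose that a run stalls. Choose $b>1$ with $\xi_k\le b$ for all $k$, and let $\Delta_j=D_{k_j+1}$. Since $\xi_k=1$ between switches, (3.4) gives

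$$D_k\le C\Delta_j\quad(k_j<k\le k_{j+1}),\qquad\Delta_j\le Cb^{\,j-i}\Delta_i\quad(i\le j).\tag{3.7}$$

The finitely many indices below $k_*$ have been absorbed into $C$.

*Step I. The ratio $\Delta_j/m_j$ is bounded.* Assume otherwise. Call $j$ a record if $\Delta_j/m_j\ge\Delta_i/m_i$ for all $i\le j$. There are infinitely many records, and $\Delta_j/m_j\to\infty$ along them. Because the gaps are nondecreasing, a record satisfies $\Delta_j\ge\Delta_i$ for all $i\le j$.

Fix an integer $q\geq1$. For large $j$ and $k_{j-q}<k\le k_j$, estimate (3.4) gives $\Delta_j\le Cb^qD_k$. Every sufficiently large record therefore satisfies

$$\sum_{k_{j-q}<k\le k_j}D_k^{-1}\le Cqb^q\frac{m_j}{\Delta_j}\le1.$$

By (3.5) and Lemma 3.2, $\sum_{l=j-q+1}^j\xi_{k_l}\le C_1$, where $C_1$ does not depend on $q$. The arithmetic–geometric mean inequality and (3.4) now give

$$\Delta_j\le C(C_1/q)^q\Delta_{j-q}.$$

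For large $q$ this contradicts $\Delta_j\ge\Delta_{j-q}$.

*Step II. Summation.* Step I and (3.7) imply $\Delta_j\le CU_j(b)$. Consequently

$$\sum_j\frac{m_j}{U_j(b)^2}\le C\sum_j\frac{m_j}{\Delta_j^2}\le C\sum_kD_k^{-2}<\infty,$$

contrary to (1.6). □

## 4 Counterexamples in the plane

Fix a schedule with nondecreasing gaps, and suppose that for some $b>1$

$$\sum_j\frac{m_j}{U_j^2}<\infty,\qquad U_j=U_j(b).\tag{4.1}$$

We construct a stalled run on a function with two wells. Between switches, the iterates circle one well in short DY steps. This is the jamming behavior described by Powell [14]. At each switch they leave for the other well, almost along a common tangent, and stop briefly on the way. The position of this stop determines $\xi_k$, and hence the speed of the next rotation. We choose it so that the iterates reach the next departure point exactly at the next prescribed switch.

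We first define points $x_k$, values $f_k$ and vectors $g_k$. We then interpolate them by a function.

### 4.1 The directions

Let $e=(1,0)^T$, $w(\phi)=(\cos\phi,\sin\phi)^T$ and $\nu(\phi)=(-\sin\phi,\cos\phi)^T$. Given an angle $\phi_{-1}$ and nonzero numbers $v_k$ with $v_0>0$, define $D_0=v_0$ and

$$\psi_k=\arcsin\frac{v_k}{D_k},\qquad\phi_k=\phi_{k-1}+\psi_k,\qquad D_{k+1}=\sqrt{\xi_k^2D_k^2+v_{k+1}^2},\tag{4.2}$$

where

$$\xi_k=\begin{cases}\max\{0,\,1-(v_{k+1}/v_k)\cos\psi_k\},&k\in\{k_j\},\\ 1,&\text{otherwise}.\end{cases}$$

Write $w_k=w(\phi_k)$ and $\nu_k=\nu(\phi_k)$, and set

$$g_k=-\nu_{k-1}/v_k,\qquad d_k=D_kw_k/v_k^2.\tag{4.3}$$

**Lemma 4.1** *These vectors satisfy $g_{k+1}^Td_k=0$, $g_k^Td_k=-\|g_k\|^2$, and (1.3)–(1.4) with the weights of the schedule.*

*Proof* The first two claims follow from $\nu_k^Tw_k=0$ and $\nu_{k-1}^Tw_k=\sin\psi_k$. They give $\beta_k^{\rm DY}=v_k^2/v_{k+1}^2$. Since $g_{k+1}^Tg_k/\|g_{k+1}\|^2=(v_{k+1}/v_k)\cos\psi_k$, formula (1.4) reads $\beta_k=\xi_kv_k^2/v_{k+1}^2$.

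By (4.2), $D_{k+1}w_{k+1}=\xi_kD_kw_k+v_{k+1}\nu_k$. Division by $v_{k+1}^2$ yields the recurrence (1.3). Finally, $\psi_0=\pi/2$ gives $d_0=-g_0$. □

Since $g_k^Tw_k=-1/D_k$, the Wolfe conditions will hold for every $\sigma_1\le1/2$ provided that

$$x_{k+1}=x_k+\ell_kw_k,\qquad\ell_k>0,\qquad f_k-f_{k+1}\ge\frac{\ell_k}{2D_k}.\tag{4.4}$$

### 4.2 Passing from one well to the other

Set $B=72b^2$ and $R=4B$. After an initial phase, each iterate will have a *label* $(a_k,v_k)$ and will be given by

$$x_k=a_ke-v_kf_k\nu_{k-1},\qquad f_k>0.\tag{4.5}$$

The function $\|x-a_ke\|/|v_k|$ then has value $f_k$ and gradient $g_k$ at $x_k$. The two wells are $\|x\|$ and $\|x-Re\|/B$. Their labels are visited in the cyclic order

$$(0,1)\to(R,-B)\to(0,-1)\to(R,B)\to(0,1).$$

Each arrow is a *passage*. The first and third are *inner*, and the other two are *outer*. For a given passage, let $(a(t),v(t))$, $0\le t\le1$, be the affine interpolation of its two labels, with derivatives $\dot a=\pm R$ and $\dot v$. Put $\varsigma=\operatorname{sign}v(1)$ and $\kappa=-\dot v/v(0)$. We also attach an interval $I$ to the passage:

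$$\text{inner: }\ \kappa=B+1,\ \ I=\Big[\frac13,\frac23\Big];\qquad\quad\text{outer: }\ \kappa=1-\frac1B,\ \ I=\Big[\frac1{8B},\frac23\Big].$$

In all cases $1\le\varsigma v(t)\le B$ for $t\in I\cup\{1\}$. Define

$$E(z,\phi)=-\dot a\sin\phi-\dot vz,\qquad E_k=E(f_k\cos\psi_k,\phi_k).$$

For $0<z<2$, let $\vartheta(z)$ be a smooth solution of $E(z,\vartheta)=0$ with $\dot a\cos\vartheta>0$. It is unique modulo $2\pi$, and $|\sin\vartheta(z)|\le1/3$ for $z\le1$. Geometrically, it is the direction of an inner or outer common tangent of the two circles on which the wells equal $z$.

**Lemma 4.2** *Let $x_k$ and $x_{k+1}$ be given by (4.5), with labels $(a(t),v(t))$ and $(a(t'),v(t'))$, where $t\le t'$. Let*

$$f_{k+1}=f_k\cos\psi_k+(t'-t)\frac{E_k}{v(t')}.\tag{4.6}$$

*Then (4.4) holds if $t'=t$. It also holds if $t'\in I\cup\{1\}$ and*

$$\dot a\cos\phi_k>0,\qquad\varsigma E_k\le-RB/D_k.\tag{4.7}$$

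*Proof* Equation (4.6) says precisely that $(x_{k+1}-x_k)^T\nu_k=0$. The other component is

$$\ell_k=(x_{k+1}-x_k)^Tw_k=\frac{v_k^2f_k}{D_k}+(t'-t)\dot a\cos\phi_k,$$

which is positive in both cases. We have $f_k(1-\cos\psi_k)\ge\frac12f_k\sin^2\psi_k=v_k^2f_k/(2D_k^2)$, which settles the case $t'=t$. Under (4.7), we also have $-E_k/v(t')\ge R/D_k\ge\dot a\cos\phi_k/D_k$. Adding $t'-t$ times this inequality proves (4.4). □

An index $k$ is *ready* for a passage if its label is $(a(0),v(0))$ and

$$\dot a\cos\phi_k>0,\qquad\varsigma E_k=-RB/D_k.$$

Let $k=k_j$ be ready, let $m=m_j$, and let $N<m$ be a positive integer. A *stage* with parameter $t\in I$ continues the sequence by (4.2), (4.5) and (4.6), using the labels

- $(a(t),v(t))$ for the indices $k+1,\dots,k+N$, whose iterates we call *intermediate points*;
- $(a(1),v(1))$ for the indices $k+N+1,\dots,k+m$.

From now on, positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $B$ and on objects fixed in terms of $B$.

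**Lemma 4.3** *There are $N$ and $\delta\in(0,1)$, depending only on $B$, with the following property. Let $k=k_j$ be ready, write $D=D_k$ and $m=m_j$, and assume that*

$$\tfrac34\le f_k\le1,\qquad D/m\le\delta,\qquad m/D^2\le\delta.$$

*Then every interval $[t_0,2t_0]\subset I$ contains a parameter $t$ whose stage has these properties:*

*(i) All $m$ steps satisfy (4.4).*

*(ii) $\frac12\kappa t_0D\le D_i\le4\kappa t_0D$ for $k<i\le k+m$.*

*(iii) $f_k-f_{k+1}\asymp1/D$, $\ f_{k+N}-f_{k+N+1}\asymp1/D$, and $f_k-f_{k+m}=O(m/D^2)$.*

*(iv) The intermediate points $x_i$ are at mutual distance at least $c/D$, and they satisfy $\phi_{i-1}=\vartheta(f_i)+O(1/D)$ modulo $2\pi$.*

*(v) The index $k+m=k_{j+1}$ is ready for the next passage.*

*Proof* The hypotheses imply $m\ge D\ge\delta^{-2}$. We will fix $N$ first and then take $\delta$ small. Steps I and II hold uniformly for $t\in[t_0,2t_0]$.

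*Step I. Lengths of the directions.* Since $\cos\psi_k=1+O(D^{-2})$, we have $\xi_k=\kappa t+O(D^{-2})$, where $\kappa t\asymp1$. All other multipliers in the stage equal one, and $|v_i|\le B$. Thus

$$D_i=\kappa tD\big(1+O(m/D^2)\big),\qquad k<i\le k+m.\tag{4.8}$$

This proves (ii). It also gives $\varsigma\psi_i\asymp1/D$ for these indices. The constants so far do not depend on $N$.

*Step II. The two long steps.* Readiness and Lemma 4.2 give (4.4) for the first step, and (4.6) gives $f_k-f_{k+1}\asymp1/D$. Readiness also implies $\phi_k=\vartheta(f_k)+O(1/D)$ modulo $2\pi$. As long as $N/D$ is small, we have

$$f_{k+N}\cos\psi_{k+N}=f_k\cos\psi_k+O(1/D),\qquad\varsigma(\phi_{k+N}-\phi_k)\asymp N/D.$$

Moreover, $\partial E/\partial\phi=-\dot a\cos\phi\le-R/2$ for $\phi$ between $\phi_k$ and $\phi_{k+N}$. Hence

$$\varsigma E_{k+N}\le(C-cN)/D,$$

with $c$ and $C$ independent of $N$. Since $D_{k+N}\asymp D$, we can fix $N$ so large that (4.7) holds at index $k+N$ for all sufficiently small $\delta$. With this $N$, we have $|E_{k+N}|\asymp1/D$, and so $f_{k+N}-f_{k+N+1}\asymp1/D$.

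Every other step keeps its label and lowers the value by $O(D^{-2})$. The total decrease is $O(1/D+m/D^2)=O(m/D^2)$, so all values remain above $1/2$. This proves (iii), and Lemma 4.2 gives (i).

The steps between intermediate points have lengths $v(t)^2f_i/D_i\asymp1/D$ and angles $\phi_k+O(1/D)$. The values at these points are $f_k+O(1/D)$. This proves (iv).

*Step III. Timing.* All quantities in the stage depend continuously on $t$. Summing the angles $\psi_i$ and using (4.8), we obtain

$$\varsigma(\phi_{k+m}-\phi_k)=\frac{m|v(1)|}{\kappa tD}\big(1+O(\delta)\big).$$

The values of $\phi_{k+m}$ at $t=t_0$ and $t=2t_0$ therefore differ by at least $cm/D\ge c/\delta$. For small $\delta$ this exceeds $4\pi$.

Readiness for the next passage prescribes the sign of $\cos\phi_{k+m}$. It also prescribes $\sin\phi_{k+m}$ as a continuous function of $f_{k+m}$ and $D_{k+m}$, with absolute value at most $1/3+O(1/D)$. Readiness thus has the form

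$$\phi_{k+m}(t)-\omega(t)\in2\pi\mathbb Z,$$

where $\omega$ is continuous and takes values in a fixed interval of length $\pi$. The intermediate value theorem provides a suitable $t$. □

### 4.3 The objective function

**Lemma 4.4** *For each passage, put $Y(t,z)=a(t)e-v(t)z\,\nu(\vartheta(z))$. The four segments $Y(I\times\{1\})$ and the circles $\|x\|=1$ and $\|x-Re\|=B$ are pairwise disjoint. There is $F\in C^\infty(\mathbb R^2)$ that equals the corresponding well near each circle, equals $\|x\|^2$ outside a bounded set, and satisfies*

$$F(Y(t,z))=z,\qquad\nabla F(Y(t,z))=-\nu(\vartheta(z))/v(t)\tag{4.9}$$

*for each passage and all $(t,z)$ near $I\times\{1\}$.*

*Proof* Each segment lies on a common tangent of the two circles, strictly between the points of contact. It therefore misses both circles. The outer segments lie on opposite sides of the horizontal axis, on the boundary of the convex hull of the circles. The inner segments lie in the interior of this hull. The two inner tangents meet only where $v(t)=0$, that is, at $t=1/(B+1)\notin I$. This proves disjointness.

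The equation $E(z,\vartheta(z))=0$ gives $\partial_tY=(\dot a\cos\vartheta)\,w(\vartheta)\ne0$. Also $\nu(\vartheta)^T\partial_zY=-v(t)\ne0$ for $t\in I$. Thus $Y$ is a local diffeomorphism along the compact set $I\times\{1\}$, on which it is injective. It is therefore a diffeomorphism on a neighborhood of that set.

Define $F$ near the segment by $F(Y(t,z))=z$. The two derivative formulas give the gradient in (4.9). A partition of unity joins the local definitions. □

**Theorem 4.1** *Let a schedule have nondecreasing gaps and satisfy (4.1). Then there are a function $f:\mathbb R^2\to\mathbb R$, with globally Lipschitz gradient and bounded level sets, and a stalled run of Algorithm 1 on $f$ that follows the schedule. Every step ends at a strict local minimizer along its ray and satisfies (2.1) for all $\sigma_1\le1/2$ and all $\sigma_2\in(\sigma_1,1)$. Direction (1.5) generates the same run.*

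*Proof* Take $N$ and $\delta$ from Lemma 4.3, and put $\varepsilon=\delta/(16B)$. By (2.3) and (4.1), $U_j\to\infty$ and $m_j\to\infty$. Choose $j_0\ge2$ so large that $m_{j_0-1}\ge2$, $\varepsilon U_{j_0}\ge4B$, and

$$\Sigma=\varepsilon^{-2}\sum_{j\ge j_0}m_j/U_j^2$$

is at most $\delta$ and as small as required below. Write $\bar k=k_{j_0}$.

*Step I. The initial phase.* Take $v_0=\dots=v_{\bar k-1}=V>0$ and $v_{\bar k}=1$. By (4.2), the positive ratio $D_{\bar k-1}/V$ does not depend on $V$. Since $\bar k-1$ is not a switching time, $D_{\bar k}^2=D_{\bar k-1}^2+1$. We can therefore choose $V$ so that $D_{\bar k}=\varepsilon U_{j_0}$.

Set $a_{\bar k}=0$ and $f_{\bar k}=1$. Choose the free angle $\phi_{-1}$ so that $\bar k$ is ready for the first passage, and define $x_{\bar k}$ by (4.5). For $k=\bar k-1,\dots,0$, put

$$x_k=x_{k+1}-\ell_kw_k,\qquad f_k=f_{k+1}+\ell_k/D_k,$$

with $\ell_k>0$ so large that $\|x_k\|>\|x_{k+1}\|+2R$. These initial points are distinct and have norm greater than $2R$. Their steps satisfy (4.4).

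*Step II. The stages.* We apply Lemma 4.3 repeatedly. At the start of each inner passage we maintain

$$\varepsilon U_j\le D_{k_j}\le8\varepsilon U_j.\tag{4.10}$$

For the inner passage take $t_0=1/3$. Part (ii) of the lemma gives

$$\tfrac16B\varepsilon U_j\le D_{k_{j+1}}\le16B\varepsilon U_j.$$

For the following outer passage take $t_0=2\varepsilon U_{j+2}/(\kappa D_{k_{j+1}})$. By (2.3) and $1/2\le\kappa\le1$,

$$\frac1{8B}\le t_0\le\frac{24b^2}B=\frac13.$$

Hence $[t_0,2t_0]\subset I$, and part (ii) restores (4.10) at $j+2$.

At every switch reached in this way, $\varepsilon U_j\le D_{k_j}\le16B\varepsilon U_j$. Thus $D_{k_j}/m_j\le\delta$, and the numbers $m_j/D_{k_j}^2$ have sum at most $\Sigma\le\delta$. By parts (i) and (iii), all values $f_k$ with $k\ge\bar k$ lie in $[1-C\Sigma,1]\subset[3/4,1]$. The hypotheses of Lemma 4.3 therefore persist, and the construction continues indefinitely. For $k\ge\bar k$ we have

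$$\|g_k\|\ge1/B,\qquad\|x_k\|\le R+B<2R,\qquad D_k^{-1}=O(\Sigma).$$

*Step III. Comparison with $F$.* For small $\Sigma$, each iterate with the label of a well lies in an open set where $F$ equals that well. At such a point $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$. Since $x_k$ is the point of its incoming search line closest to the center of the well, it is a strict local minimizer of $F$ along that line.

Now let $x_i$ be an intermediate point. By (4.5) and Lemma 4.3(iv), the vector

$$x_i-Y(t,f_i)=-v(t)f_i\big(\nu_{i-1}-\nu(\vartheta(f_i))\big)$$

has norm $O(D_i^{-1})$, and its component along $\nu(\vartheta(f_i))$ is $O(D_i^{-2})$. In particular, $x_i$ lies within $O(\Sigma)$ of one of the four segments. Taylor's formula and (4.9) give

$$F(x_i)=f_i+O(D_i^{-2}),\qquad\nabla F(x_i)=g_i+O(D_i^{-1}).\tag{4.11}$$

We claim that distinct intermediate points satisfy

$$\|x_i-x_l\|\ge c\,(D_i^{-1}+D_l^{-1}).\tag{4.12}$$

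Within one stage, this is Lemma 4.3(iv). If $i<l$ belong to different stages, two particular long steps occur between them. One leaves the intermediate points of the earlier stage, and the other reaches those of the later stage. Part (iii) therefore gives $f_i-f_l\ge c(D_i^{-1}+D_l^{-1})$. For small $\Sigma$, (4.11) gives the same bound for $F(x_i)-F(x_l)$, with $c/2$ in place of $c$. Since $F$ is Lipschitz on $\{\|x\|\le2R\}$, the claim follows.

*Step IV. Interpolation.* Around each intermediate point, place a disc of radius $\rho_i=c'/D_i$, with $c'>0$ fixed and small. By (4.12), these discs are disjoint. For small $\Sigma$, they also avoid fixed neighborhoods of the two circles that contain all iterates with the label of a well. Around the finitely many initial points, place further small disjoint discs, of radii $\rho_i$, outside $\{\|x\|\le2R\}$.

Let $\chi$ be a smooth function supported in the open unit disc and equal to one near the origin. Define

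$$q_i(x)=f_i+g_i^T(x-x_i)+\|x-x_i\|^2,$$

$$f(x)=F(x)+\sum_i\chi\Big(\frac{x-x_i}{\rho_i}\Big)\big(q_i(x)-F(x)\big),$$

where the sum runs over the initial and intermediate points.

On the disc of an intermediate point, (4.11) shows that $q_i-F$, its gradient and its Hessian are $O(\rho_i^2)$, $O(\rho_i)$ and $O(1)$, respectively. The summands therefore have uniformly bounded Hessians. Their supports are disjoint, and their $C^1$ norms tend to zero. The series thus converges in $C^1$, and its partial sums have uniformly Lipschitz gradients. Hence $\nabla f$ is globally Lipschitz. Moreover, $f(x)=\|x\|^2$ outside a bounded set, so all level sets are bounded.

Near each iterate, $f$ equals either a well or $q_i$. Thus $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$, and every step ends at a strict local minimizer along its ray. By Lemma 4.1 and (4.4), the sequence is an admissible run that follows the schedule. It stalls because all $g_k$ are nonzero and $\|g_k\|\ge1/B$ for $k\ge\bar k$. Finally, $g_{k+1}^Td_k=0$ makes (1.5) identical to (1.3). □

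## 5 Classification of schedules

Theorems 3.2 and 4.1 together give the main result.

**Theorem 5.1** *Let $0<\sigma_1\le1/2$ and $\sigma_1<\sigma_2<1$. For a schedule with nondecreasing gaps $m_j$, the following are equivalent:*

*(i) The schedule is safe.*

*(ii) No admissible run in $\mathbb R^2$ that follows the schedule and uses exact line searches stalls.*

*(iii) $\sum_jm_j/U_j(b)^2=\infty$ for every $b>1$.*

If $m_{j+1}\le bm_j$ for all $j$, then $U_j(b)=m_j$. Together with (2.3), this gives a simpler test.

**Corollary 5.1** *In the setting of Theorem 5.1, suppose that $m_{j+1}/m_j$ is bounded. Then the schedule is safe if and only if $\sum_j1/m_j=\infty$.*

At the other extreme, $U_j(b)\le b^{\,j-1}m_1$ shows that (iii) holds whenever $m_j^{1/j}$ is unbounded. We obtain the following examples.

| HS+ steps at | Order of $\Lambda_k$ | Outcome |
|---|---|---|
| $k_j=j^2$ | $k^{1/2}$ | safe |
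| $k_j=j^3$ | $k^{1/3}$ | can stall |
| $k_j=2^j$ | $\log k$ | can stall |
| $k_j=j!$ | $\log k/\log\log k$ | safe |

The classification also shows the limits of each part of Theorem 3.1.

*Condition (a) is necessary as well as sufficient for the schedules of Corollary 5.1.* For $k_j<k\le k_{j+1}$, we have $\Lambda_k=j$ and $k\le(k_1+1)jm_j$. Hence $\sum_k(\Lambda_k/k)^2\ge(k_1+1)^{-2}\sum_j1/m_j$, and every safe schedule in that class satisfies (a).

*The zero in condition (b) cannot be replaced by a positive bound.* For every integer $q\ge2$, the schedule $k_j=q^j$ can stall, and $\Lambda_k/\log k\to1/\log q$.

*The growth of $\Lambda_k$ alone does not decide convergence.* The weights $\lambda_k=1-(k+1)^{1/3}+k^{1/3}$ are monotone, so (c) guarantees convergence. Their accumulated weight $k^{1/3}$ differs by at most one from that of the unsafe schedule $k_j=j^3$. The same amount of HS+ can therefore be safe when spread through convex combinations and unsafe when concentrated in switches.

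*Global minimizers in (d) cannot be replaced by strict local minimizers,* even if these satisfy the Wolfe conditions with $\sigma_1=1/2$. This is Theorem 4.1.

## 6 Conclusions

Convergence of DY and HS+ does not pass to all their hybrids, even when the switching times are fixed in advance and the line searches are exact. Some restriction on the hybridization parameter, such as the one enforced in [13], is therefore necessary. For schedules with nondecreasing gaps, and under the assumptions of Theorem 5.1, condition (1.6) is the exact restriction. For arbitrary weights, Theorem 3.1 confines failure to a sharp range of the accumulated HS+ weight.

Several questions remain open. We have no necessary and sufficient condition for schedules with irregular gaps, or for direction (1.5) with inexact steps. Our counterexamples have Lipschitz gradients, but we do not claim that they are twice continuously differentiable. Their steps end at local minimizers that need not be the first along the ray. It would be interesting to know whether (1.6) remains necessary for smoother functions, or for line searches that always select the first local minimizer.
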